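# One Graph for All Cluster Sizes in Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a homogeneous diffusive network can be driven to any prescribed cluster sizes by changing only its common edge controller. The agents are output-strictly passive with respect to every steady state, and have a continuous, strictly increasing steady-state map with a zero. The controller may be dynamic, and is tuned to the agents and the desired sizes. For all large $n$, we construct one oriented graph with $n$ nodes and $O(n^{3/2})$ edges on which every list of cluster sizes can be assigned, and we show that this order is optimal. If only lists with at most $k$ clusters are required, where $2\le k\le\sqrt n/2$, the least number of edges is $(\frac{\pi}{3\sqrt3}+o(1))n^{3/2}$. Finally, we consider controllers whose steady-state relation is single-valued away from the origin. With these, the largest number of two-cluster partitions available on one graph is only $\Theta(\sqrt n\log n)$.

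## I. Introduction

Many tasks of a multi-agent system (MAS) require the agents to split into groups, with agreement inside each group. The *cluster assignment* problem prescribes the sizes of these groups. The desired sizes may change from task to task, while the links between the agents are usually much harder to change than the control law running on them.

Several approaches obtain clusters by designing the graph, either through its symmetries [1] or by adding links [2]. On a fixed graph, one can use a different controller on each edge [3], or let differences between the agents saturate the couplings [4]. Closer to our setting, the common coupling function of all-to-all coupled oscillators can be designed to make a chosen cluster state locally stable [5], [6].

Sharf and Zelazo [7] related clustering in passive diffusive networks to graph automorphisms. In [8], [9] they constructed, for each list of sizes $r_1,\dots,r_k$, a connected oriented graph whose automorphism group has orbits of these sizes. Each list thus receives its own graph. They also showed that such a graph needs $\mathrm{lcm}(r_1,r_2)$ edges when $k=2$, which can be close to $n^2/4$.

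In this work we fix the graph *before* the sizes are known, and keep all agents and all controllers identical. For large $n$ and agents satisfying Assumption 1 below, we show that a single graph serves every list, and that $\Theta(n^{3/2})$ edges are necessary and sufficient. This is fewer edges than the symmetric design can require for one list. We find the leading constant when the number of clusters is bounded by any $k$ between $2$ and $\sqrt n/2$. The price is a dynamic controller, tuned to the list and to the agents, and we prove that static controllers cannot replace it. The lower bound combines two classical ideas: the link between level sets of convex network problems and minimum cuts [10], and Jarník's count of lattice points on convex curves [11].

Section II describes the model and reduces controller design to finding circulations. Section III contains the main results and an example, and Section IV concludes.

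*Notations.* An oriented graph $\mathcal G=(\mathbb V,\mathbb E)$ has no loops and at most one edge between any two nodes. For a flow $f\in\mathbb R^{\mathbb E}$, the *surplus* $\partial f(v)$ is the inflow minus the outflow at $v$. The flow is a *circulation* if $\partial f=0$. For $z\in\mathbb R^{\mathbb V}$, the *tension* of the edge $v\to w$ is $z_v-z_w$. Connectivity ignores orientation. A *list* is a multiset of positive integers, its *parts*, with sum $n=|\mathbb V|$.

The *weight* of a reduced fraction $p/q$ is $p+q$. Fix $1\le a<b\le\infty$ and put $\omega=\frac1{1+a}-\frac1{1+b}$. As coprime pairs have density $6/\pi^2$, the interval $(a,b)$ contains $(3\omega/\pi^2+o(1))D^2$ fractions of weight at most $D$. Its $M$ lightest fractions therefore have largest weight and total weight

$$\Big(\frac{\pi}{\sqrt{3\omega}}+o(1)\Big)M^{1/2}\quad\text{and}\quad\Big(\frac{2\pi}{3\sqrt{3\omega}}+o(1)\Big)M^{3/2}.\tag{1}$$

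## II. Circulations in Networked Systems

### A. Diffusively Coupled Networks

We use the model of [8], [12]. Node $v$ carries a SISO agent with input $u_v$ and output $y_v$. The edge $e=v\to w$ carries a controller with input $\zeta_e=y_v-y_w$ and output $\mu_e$. The loop is closed by $u=\partial\mu$.

A system is *maximal equilibrium-independent passive* (MEIP) if it is passive with respect to each steady state and its steady-state input-output pairs form a maximal monotone relation. The following assumptions hold throughout.

**Assumption 1.** The agents are identical and output-strictly MEIP. Their steady-state relation is $u=g(y)$, where $g:\mathbb R\to\mathbb R$ is continuous, strictly increasing, and has a zero.

**Assumption 2.** The controllers are identical and MEIP, with steady-state relation $\gamma$.

A steady state of the network is a solution of

$$g(y_v)=\partial\mu(v),\qquad \mu_e\in\gamma(\zeta_e)\qquad(v\in\mathbb V,\ e\in\mathbb E).\tag{2}$$

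The output $y$ is unique, since two solutions satisfy

$$\sum_v(y_v-y_v')(g(y_v)-g(y_v'))=-\sum_e(\zeta_e-\zeta_e')(\mu_e-\mu_e')\le0.$$

When a steady state exists, the closed-loop outputs converge to it [12]. The *clusters* are the level sets of $y$.

**Definition 1.** The graph $\mathcal G$ *realizes* a partition of $\mathbb V$ if, for some controller, (2) has a solution with exactly these clusters. It realizes a list if it realizes a partition with these sizes.

**Proposition 1.** *Every maximal monotone relation $\gamma\subset\mathbb R^2$ is the steady-state relation of a first-order MEIP controller.*

*Proof.* By Minty's parametrization [13], $\gamma=\{(\alpha(\eta),\beta(\eta)):\eta\in\mathbb R\}$, where $\alpha,\beta$ are nondecreasing and $\alpha(\eta)+\beta(\eta)=\eta$. In particular, both are Lipschitz. The controller

$$\dot\eta=\zeta-\alpha(\eta),\qquad\mu=\beta(\eta)$$

has steady-state relation $\gamma$. For a steady state $(\bar\eta,\bar\zeta,\bar\mu)$, the storage function $\int_{\bar\eta}^{\eta}(\beta(s)-\bar\mu)\,ds$ is nonnegative. Its derivative is

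$$(\mu-\bar\mu)(\zeta-\bar\zeta)-(\beta(\eta)-\beta(\bar\eta))(\alpha(\eta)-\alpha(\bar\eta))\le(\mu-\bar\mu)(\zeta-\bar\zeta).\qquad∎$$

### B. Monotone Circulations and Clusters

**Definition 2.** Let $z\in\mathbb R^{\mathbb V}$ have tensions $\zeta_e$. A circulation $f$ is *monotone* for $z$ if $(\zeta_e-\zeta_{e'})(f_e-f_{e'})\ge0$ for all edges $e,e'$. An edge $e$ is *free* if this inequality is strict for every $e'$ with $\zeta_{e'}\ne\zeta_e$.

**Proposition 2.** *If $f$ is monotone for $z$ and the free edges connect $\mathbb V$, then $\mathcal G$ realizes the partition into level sets of $z$.*

*Proof.* By the intermediate value theorem, there is a constant $c$ such that $y_v=z_v+c$ satisfies $\sum_vg(y_v)=0$. As the free edges connect $\mathbb V$, some flow $h$ supported on them has $\partial h(v)=g(y_v)$ for all $v$.

Put $\mu=\Lambda f+h$. For large $\Lambda$, the inequality $\zeta_e<\zeta_{e'}$ implies $\mu_e\le\mu_{e'}$. Indeed, either $f_e<f_{e'}$, or $f_e=f_{e'}$ and $h$ vanishes on both edges. The points $(\zeta_e,\mu_e)$ therefore lie on a maximal monotone relation, and Proposition 1 supplies the controller. ∎

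The hypothesis does not involve $g$, so the graphs built from it work for all agents satisfying Assumption 1. The following special case handles lists with a large part.

**Corollary 1.** *Let $\mathbb V$ consist of a set $C$, called the core, and further nodes $w_1,\dots,w_M$. Suppose a circulation satisfies the following conditions:*

- *i) Every edge entering $w_i$ has flow $1$, and starts in $C$ or at some $w_j$ with $j<i$.*
- *ii) Each $w_i$ has at least one edge into $C$. All such edges have flow $\rho_i$, where $1<\rho_1<\dots<\rho_M$.*
- *iii) The edges inside $C$ have flows in $[1,\rho_1)$, and those with flow above $1$ connect $C$.*

*Then $\mathcal G$ realizes every list with a part of size at least $|C|$.*

*Proof.* Cut the sequence $C,w_1,\dots,w_M$ into consecutive blocks of the given sizes, starting with the largest. Let $z$ be the block index. Only edges in i) can have negative tension, and they have the least flow. Only edges in ii) can have positive tension, and their tension is nondecreasing in $i$. Thus the circulation is monotone, and every edge with flow above $1$ is free. Proposition 2 applies. ∎

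We also need a way to cancel surpluses. Let $B$ be a set of odd size, and let $x\in\mathbb R^B$ have sum zero. Place a regular tournament on $B$. For any constant $c$, the flow

$$f_{i\to j}=c+\frac{x_i-x_j}{|B|}\tag{3}$$

has net outflow $\sum_j(x_i-x_j)/|B|=x_i$ at each node $i$.

## III. Cluster Assignment on a Fixed Graph

**Definition 3.** An oriented graph on $n$ nodes is *$k$-universal* if it realizes every list with at most $k$ parts. It is *universal* if it is $n$-universal.

**Problem 1.** Determine whether $k$-universal graphs on $n$ nodes exist, and if so, find their least number of edges $m(n,k)$.

### A. A Lower Bound

For $T\subseteq\mathbb V$, let $p(T)$ and $q(T)$ count the edges entering and leaving $T$. Put $D_t(T)=p(T)-t\,q(T)$. We say that $\gamma$ is *single-valued away from the origin* if $\gamma(\zeta)$ has at most one element for each $\zeta\ne0$.

**Proposition 3.** *In a steady state with two clusters, one of the clusters, say $S$, is the unique maximizer of $D_t$ for some $t\ge1$. If $\gamma$ is single-valued away from the origin, then moreover*

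$$D_t(T)\le(1-1/n)\,D_t(S)\quad\text{for all }T\ne S.\tag{4}$$

*Proof.* Let $U$ be the cluster with the larger output, and write $u(T)=\sum_{v\in T}g(y_v)$. The inputs are constant on each cluster and sum to zero. Hence they are at least $u(U)/n>0$ on $U$, and at most $-u(U)/n$ off $U$. It follows that $u(U)-u(T)\ge u(U)/n$ for all $T\neq U$.

Let $a$ be the largest flow on an edge entering $U$, and $b$ the smallest flow on an edge leaving $U$. If no edge enters, take $a$ below all flows. If none leaves, take $b$ above all flows. By monotonicity, $a\le b$ and the edges inside the clusters have flows in $[a,b]$.

Put $D(T)=ap(T)-bq(T)$. An edge $e$ contributes to $u(T)-D(T)$ the amount $\mu_e-a$ if it enters $T$, the amount $b-\mu_e$ if it leaves $T$, and $0$ otherwise. For every edge, this contribution is least when $T=U$. Therefore

$$D(U)-D(T)\ge u(U)-u(T)\ge u(U)/n>0\qquad(T\ne U).$$

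Taking $T=\emptyset$ gives $D(U)>0$, which excludes $a\le0\le b$. If $a>0$, then $D(T)=aD_{b/a}(T)$ and we take $S=U$. If $b<0$, then $D(T)=|b|D_{a/b}(\mathbb V\setminus T)$ and we take $S=\mathbb V\setminus U$.

In the single-valued case, all entering flows equal $a$ and all leaving flows equal $b$. Then $u(U)=D(U)$, which gives (4). ∎

**Theorem 1.** *Every $2$-universal graph has at least $(\frac{\pi}{3\sqrt3}-o(1))n^{3/2}$ edges.*

*Proof.* Suppose a graph realizes $J$ different two-cluster partitions. Proposition 3 gives distinct sets $S_1,\dots,S_J$. Their parameters are distinct by uniqueness, so we may assume $t_1<\dots<t_J$. Put $P_i=p(S_i)-p(S_{i+1})$ and $Q_i=q(S_i)-q(S_{i+1})$. Comparing the two sets at $t_i$ and at $t_{i+1}$ gives

$$t_iQ_i<P_i<t_{i+1}Q_i.\tag{5}$$

Thus $Q_i>0$, and the $J-1$ fractions $P_i/Q_i$ are distinct and exceed $1$. It follows that

$$|\mathbb E|\ge p(S_1)+q(S_1)\ge\sum_{i<J}(P_i+Q_i).$$

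The right side is at least the total weight of the $J-1$ lightest fractions in $(1,\infty)$. A $2$-universal graph has $J\ge\lfloor n/2\rfloor$, so (1) with $\omega=1/2$ completes the proof. ∎

### B. A Universal Graph

Corollary 1 needs a part large enough to contain the core. To reach all lists, we build a graph that carries two circulations. One keeps the core together, and the other allows it to be split when all parts are small.

**Theorem 2.** *For all sufficiently large $n$, there is a connected universal graph on $n$ nodes with $O(n^{3/2})$ edges. The graph does not depend on the agents.*

*Proof.* Fix a large integer $K$, and let $n$ be large in terms of $K$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ do not depend on $K$. Put

$$N=\lceil K^2n^{3/4}\rceil,\quad\Phi=\lceil\sqrt n\rceil,\quad F_0=K^9\Phi,\quad F_1=\lceil N/K\rceil.$$

Then $F_0\le F_1$ and $nF_0=(1+o(1))K^5N^2$. Each node is given a *height*, as follows:

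- There are $2N$ *hubs* of height $0$, forming the sets $H_1=\{h_1,\dots,h_N\}$ and $H_2=\{h_{N+1},\dots,h_{2N}\}$.
- A set $Q$ of $3KN$ nodes is equally spaced in $(0,3]$.
- A set $Z$ of $4K^2N$ nodes is equally spaced in $(1,5]$.
- The set $W$ of the remaining $(1-o(1))n$ nodes is equally spaced in $(0,1]$.

The core is $C=H_1\cup H_2\cup Q$. Order the nodes as $h_{2N},\dots,h_1$, followed by the non-hubs by height, with ties broken arbitrarily. The *rise* of $v\to w$ is the height of $w$ minus that of $v$. Let $F(v)=F_0$ if $v$ has height at most $1$, and $F(v)=F_1$ otherwise.

Steps 1–3 construct a circulation $f$. Step 4 adds edges on which $f=0$ and constructs a second circulation $f'$.

*Step 1: a spanning tree.* Cover the ordered non-hubs by successive intervals $I_1,\dots,I_{2N}$, with consecutive intervals sharing exactly one node. The first $N$ intervals cover exactly the non-hubs of height at most $1$. Their sizes differ by at most one, as do the sizes of the last $N$. These sizes are $(1+o(1))n/N$ and $\Theta(K^2)$, respectively.

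Add the edges $v\to h_j$ for $v\in I_j$. They form a spanning tree. Number them $e_1,\dots,e_{n-1}$, first by $j$ and then by $v$. As $i$ grows, the start of $e_i$ never moves backward in the order, and its end never moves forward. If $e_i$ starts at $v$, set

$$f(e_i)=\Phi F(v)+i.$$

These flows increase strictly with $i$ and exceed $\Phi$. Let $\tau(v)\in\{1,2\}$ count the tree edges leaving a non-hub $v$. Only $2N-1$ nodes have $\tau=2$.

Also add all edges from $H_2$ to $H_1$, with $f=\Phi$.

*Step 2: endpoints of return paths.* We complete $f$ to a circulation by directed paths carrying flow $1$ or flow $\Phi$. For each tree edge $v\to h$, let $r\in[0,\Phi)$ be its flow modulo $\Phi$.

- If $v$ has height at least $0.4$, request $r$ unit paths from $h$ to $v$.
- Otherwise, choose $v'\in W$ of height at least $0.8$. Request $r$ unit paths from $h$ to $v'$, and $\Phi-r$ from $v$ to $v'$. Spread the choices so that each $v'$ is used $O(1)$ times.

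Once these paths are counted, every surplus is a multiple of $\Phi$. A non-hub $v$ must still receive $\tau(v)F(v)+O(\sqrt n)$ paths of flow $\Phi$. A hub in $H_1$ must send $(1+O(1/K))nF_0/N$ such paths, and a hub in $H_2$ must send $\Theta(K^2)F_1-N=\Theta(KN)$. All these numbers are positive. Total supply equals total demand, because surpluses sum to zero.

Go through the nodes of $Q$, and then the nodes of $W$ of height below $0.08$. Assign their units of demand cyclically to the hubs $h_j$ with $N/2<j\le N$. Each of these hubs gets $O(N)$ units from $Q$. It gets at most $(0.16+O(1/K))nF_0/N$ units in total, which is less than its supply. Match the remaining demand and supply arbitrarily.

A non-hub of height below $0.08$ has been assigned distinct hubs. None of them is its tree neighbour, since its tree neighbours have $j<0.1N$. We let the paths to these nodes be single edges.

*Step 3: routing the other paths.* Consider a remaining path whose endpoints differ in height by $\lambda$. Divide $\lambda$ into $\lfloor\lambda/0.04\rfloor$ equal steps if the path has flow $\Phi$, and into $\lfloor\lambda/0.2\rfloor$ equal steps if it has flow $1$. There are at least two steps and at most $125$.

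At each interior division point we choose a *relay* node whose height is within $0.01$ of that point. If the path ends in $Q$, the relay comes from the pool $X=Q$. Otherwise it comes from $X=W$ or $X=Z$, according as the point is at most $1$ or above $1$. There are at least $|X|/500$ candidates.

Choose the relays one at a time. We require that a relay has been used fewer than $N$ times, and that it is not yet adjacent to the preceding node or to the last node of its path. To see that this is possible, we count the excluded candidates.

The pools $Q,Z,W$ are used $O(N^2)$, $O(KN^2)$ and $O(K^5N^2)$ times, respectively. In each case, only $O(|X|/K)$ nodes have been used $N$ times. Every non-hub has degree $O(N)$. A hub has $o(n)$ neighbours in $W$, and never immediately precedes a relay in $Z$. A hub also has only $O(N)$ neighbours in $Q$, by the cyclic assignment and because it sends $O(K^2\sqrt n)$ unit paths to $Q$. So $O(|X|/K)$ candidates are excluded in total, and a relay exists when $K$ is large.

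Now $f$ is a circulation on an oriented graph. Non-tree edges with $f=\Phi$ have rise in $[0,0.08]$, and those with $f=1$ have rise in $[0.18,0.32]$. No path edge leads from $W\cup Z$ into $C$.

*Step 4: the second circulation.* Every edge added in this step joins two non-hubs, has rise above $0.6$, and has $f=0$. It therefore does not duplicate an edge from Steps 1–3. Begin with $f'=0$ on the tree and $f'=1$ on all other existing edges.

Choose $|W|$ distinct fractions $p_w/q_w\in(K^6,K^6+1)$ with $2\le q_w\le3\sqrt n$, increasing along $W$. This is possible, as there are $(27/\pi^2+o(1))n$ such fractions. Add $q_w-\tau(w)$ edges from each $w\in W$ to the nodes of $Q$ above height $2$, chosen cyclically. Give all $q_w$ edges from $w$ into $C$ the flow $f'=\rho_w=p_w/q_w$. Each node of $Q$ receives $O(N/K^5)$ of the new edges, with total flow $O(KN)$.

A node $w\in W$ now has a positive integer surplus $\sigma(w)=\tau(w)F_0+O(K^6\sqrt n)$. A node $v\in Q$ has surplus between $F_0/2$ and $O(KN)$. Write it as an integer $\sigma(v)$ plus a remainder in $[3,4)$, and split the remainder equally over the tree edges of $v$. Their flows then lie in $(1,4)$.

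We remove each surplus $\sigma(v)$ through $\sigma(v)$ new edges into $Z$, each with $f'=1$. Let $X_1$ be the part of $W$ of height at most $0.4$, and let $X_2=(W\setminus X_1)\cup Q$. Let $Z_1$ be the part of $Z$ of height at most $4$, and let $Z_2=Z\setminus Z_1$. The new edges run from $X_j$ to $Z_j$, and their numbers are

$$S_1=(0.4+O(1/K))K^5N^2,\qquad S_2=(0.6+O(1/K))K^5N^2.$$

Prescribe the number of new edges entering the $i$-th node $v$ of $Z_j$ so that its surplus becomes $\tau(v)(\lambda_j+i)$. Here $\lambda_j$ is the largest integer for which at most $S_j$ edges are needed. Fewer than $2|Z_j|$ edges are left over, and we give them to the last node of $Z_j$. Let $\rho_v$ be the resulting surplus divided by $\tau(v)$, and put $f'=\rho_v$ on the tree edges of $v$.

The earlier surpluses on $Z$ were $O(N)$, and $|Z_j|=\Theta(K^2N)$. Hence

$$\rho_v=(1+O(1/K))\,S_j/|Z_j|=\Theta(K^3N)\qquad(v\in Z_j).$$

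Since $|Z_1|=3|Z_2|$, the values $\rho_v$ increase strictly along all of $W\cup Z$.

We must check that the prescribed degrees can be met without repeated edges. By the Gale–Ryser theorem [14], nonnegative integer sequences $(a_i),(b_i)$ with the same sum $S$ are the degrees of a simple bipartite graph if, for every $\ell$, the $\ell$ largest $a_i$ sum to at most $\sum_i\min(b_i,\ell)$. The last sum is at least $S\min(1,\ell/\max b_i)$, so $\max a_i\cdot\max b_i\le S$ suffices. Here this product is $O(KN\cdot K^3N)$, which is less than $S_j$.

Only the hubs remain unbalanced. A hub $h\in H_1$ has inflow $O(N)$ and starts $\Theta(K^5N)$ paths, so it has a deficit $d_h=\Theta(K^5N)$. A hub $h'\in H_2$ has $\Theta(K^2)$ tree neighbours in $Z$ and outflow $O(KN)$, so it has a surplus $s_{h'}=\Theta(K^5N)$. The deficits and the surpluses have the same total $S=\Theta(K^5N^2)$. Increase $f'$ on each edge $h'\to h$ by $s_{h'}d_h/S=\Theta(K^5)$. Then $f'$ is a circulation, and these edges have flows in $(1,K^6)$.

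The graph is now fully defined. It has $O(K^5N^2)=O(K^9n^{3/2})$ edges, and $K$ is an absolute constant.

*Step 5: realizing a list.* The circulation $f'$ satisfies Corollary 1, with $W\cup Z$ in its order. In condition iii), the edges from $H_2$ to $H_1$ and the tree edges of $Q$ connect $C$. This covers every list with a part of size at least $|C|$.

Suppose instead that all parts are smaller than $|C|=O(KN)$. Cut the ordered nodes into consecutive blocks of the given sizes. Consecutive nodes differ in height by at most $1/(K^2N)$, so heights vary by $O(1/K)$ within a block. We can therefore choose $z$ constant on blocks, strictly increasing from block to block, and everywhere within $0.01$ of the height. The tensions are then as follows.

| Edges | Tension | Flow $f$ |
|---|---|---|
| edges added in Step 4 | below $-0.58$ | $0$ |
| edges of unit paths | in $[-0.34,-0.16]$ | $1$ |
| other non-tree edges | in $[-0.1,0]$ | $\Phi$ |
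| tree edges $e_i$ | nonnegative, nondecreasing in $i$ | above $\Phi$, strictly increasing in $i$ |

Thus $f$ is monotone for $z$, and all tree edges are free. Proposition 2 completes the proof. ∎

### C. The Leading Constant

The bound of Theorem 1 pays for only $n/2$ distinct fractions. To match it, we let the other half of the nodes share their fractions. When these nodes have to be separated, a further cluster boundary is available, and it lets us break the ties.

**Theorem 3.** *For all sufficiently large $n$, there is a connected oriented graph on $n$ nodes with $(\frac{\pi}{3\sqrt3}+o(1))n^{3/2}$ edges that realizes every list with a part of size at least $2\sqrt n$.*

*Proof.* Fix $\delta\in(0,0.01)$. Implied constants may depend on $\delta$. Let $b$ be the largest odd integer not exceeding $2\sqrt n$. Put $X=\lfloor n^{1/3}\rfloor$ and $G=\lfloor(n/2-b-X)/X\rfloor$. The nodes, in order, are the following.

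1. A set $B$ of $b$ nodes carries a regular tournament.
2. There are $GX$ *tied* nodes, indexed lexicographically by $(p/q,j)$. Here $p/q$ runs over the $G$ lightest fractions in $(1+\delta,1+2\delta)$, and $0\le j<X$. Such a node has $p+j$ edges from $B$, $q$ edges to $B$, and one edge to each of the last $j$ nodes of the order.
3. There are $M=n-b-GX-X+1=n/2+O(\sqrt n)$ *ordinary* nodes. They are indexed increasingly by the $M$ lightest fractions $p/q$ in $(1+2\delta,1/\delta)$. Such a node has $p$ edges from $B$ and $q$ edges to $B$.
4. There are $X-1$ *top* nodes, each with an edge to every node of $B$. The $i$-th top node receives $iG$ edges from tied nodes.

Put flow $1$ on all edges ending outside $B$. On the edges into $B$, put flow $p/q$ for a tied or ordinary node, and $iG/b$ for the $i$-th top node. This balances every node outside $B$. Note that $G/b>1/\delta$ for large $n$.

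By (1), each tied node needs $O(n^{1/3})$ neighbours in $B$, and each ordinary node needs fewer than $1.9\sqrt n<b$. Attach these nodes one at a time. Take the incoming edges from the nodes of $B$ with the largest current surplus, and send the outgoing edges to other nodes with the smallest. Each attachment changes the surpluses by amounts that are ordered oppositely to them and differ by at most $1+1/\delta$. By induction, any two surpluses on $B$ differ by at most $1+1/\delta$. The top nodes affect all of $B$ equally.

The final surpluses on $B$ sum to zero. Hence (3) with $c=1+\delta/2$ completes a circulation, with tournament flows in $(1,1+\delta)$.

Consider a list with largest part $r\ge b$. If $r\ge b+GX$, apply Corollary 1 with the core formed by $B$ and the tied nodes.

Otherwise, cut the order into blocks, starting with the largest. The first partial sum that reaches $b+GX$ is less than $2(b+GX)\le n-2X$. This block boundary therefore separates all tied nodes from all top nodes. Choose $z$ constant on blocks and increasing between them, with its jump at this boundary larger than the sum of all other jumps.

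The unit-flow edges crossing this boundary have smaller tension than all other edges. Lower their flows to $1-\varepsilon$, and rebalance each node outside $B$ equally on its edges into $B$. The flow on those edges becomes $(p+\varepsilon j)/q$ for a tied node. It is multiplied by $1-\varepsilon$ for nodes beyond the boundary, and is otherwise unchanged. For small $\varepsilon>0$, these flows increase strictly along the order and exceed $1+\delta$. The tournament flows, recomputed by (3), stay in $(1,1+\delta)$. The new circulation is monotone for $z$, and all edges ending in $B$ are free, so Proposition 2 applies.

The edges at tied nodes, at top nodes and inside $B$ number $O(n^{4/3})$. The edges at ordinary nodes are counted by (1), with $\omega\to1/2$ as $\delta\to0$. Letting $\delta$ tend to zero sufficiently slowly completes the proof. ∎

**Corollary 2.** *As $n\to\infty$, we have $m(n,k)=\Theta(n^{3/2})$ uniformly for $2\le k\le n$. Uniformly for $2\le k\le\sqrt n/2$,*

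$$m(n,k)=\Big(\frac{\pi}{3\sqrt3}+o(1)\Big)n^{3/2}.$$

*Proof.* A list with at most $\sqrt n/2$ parts has a part of size at least $2\sqrt n$. Now combine Theorems 1–3. ∎

**Remark 1.** In [8], the agents in one orbit agree under every admissible controller. Here agreement depends on the choice of controller, which is what allows the clusters to change. The lower bound of [8] therefore does not apply to our graphs.

### D. The Role of Integral Action

The relations given by Proposition 2 may have vertical segments at nonzero tensions. On such a segment $\alpha$ is constant, so the controller of Proposition 1 integrates the deviation of $\zeta$ from a nonzero set-point. The next result shows that such segments cannot be avoided.

**Theorem 4.** *Allow only controllers whose steady-state relation is single-valued away from the origin. Then the largest number of two-cluster partitions realized by one oriented graph on $n$ nodes is $\Theta(\sqrt n\log n)$.*

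*Proof.* We begin with the upper bound. Take $S_i,t_i,P_i,Q_i$ as in the proof of Theorem 1, with $J\ge3$. Put $q_i=q(S_i)$ and $h_i=D_{t_i}(S_i)>0$. Comparing $S_i$ with $S_{i+1}$ at $t_i$ gives

$$h_i-h_{i+1}\ge q_{i+1}(t_{i+1}-t_i).$$

Adding the two instances of (4) for these sets gives

$$(q_i-q_{i+1})(t_{i+1}-t_i)\ge(h_i+h_{i+1})/n\ge2h_{i+1}/n.$$

For $i\le J-2$ we have $q_{i+1}\ge1$, and the two inequalities yield

$$\Big(\frac{q_i}{q_{i+1}}-1\Big)\Big(\frac{h_i}{h_{i+1}}-1\Big)\ge\frac2n.$$

So $q_ih_i$ drops by a factor of at least $1+\sqrt{2/n}$ at each of these steps. Initially $q_1h_1\le n^4$.

At $t=P_{J-1}/Q_{J-1}$, inequality (5) gives

$$h_{J-1}\ge D_t(S_{J-1})=D_t(S_J)\ge h_J>0.$$

The middle value is an integer multiple of $1/Q_{J-1}$, so $q_{J-1}h_{J-1}\ge n^{-2}$. Thus $(1+\sqrt{2/n})^{J-2}\le n^6$, and $J=O(\sqrt n\log n)$.

We now construct a graph attaining this order. Put $M=\lfloor\sqrt n/10\rfloor$, $L=\lfloor\frac1{10}\log_2n\rfloor$ and $T=2^L$. Choose $J\in\{ML-1,ML\}$ with $n-J$ even. The graph consists of nodes $w_1,\dots,w_J$ and two regular tournaments $A,B$, each with at least $0.4n$ nodes. Define

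$$k_i=2^{L-\lceil i/M\rceil},\qquad b_i=Mk_i,\qquad a_i=\lceil ik_i/T\rceil,\qquad\theta_i=T+1+i/M.$$

The node $w_i$ has $\theta_ib_i+a_i$ edges from $B$, $b_i$ edges to other nodes of $B$, and $a_i$ edges to $A$. These numbers are integers of size $O(n^{0.7})$, so the edges can be placed.

Fix $j\le J$, and put $t=T+1+(j-\frac12)/M$. We realize $S=A\cup\{w_i:i\ge j\}$ as the upper cluster. Put flow $1$ on the edges entering $S$, and flow $t$ on the edges leaving it. With $s_i=b_i(\theta_i-t)=k_i(i-j+\frac12)$, the net inflow of $S$ is

$$0<h=\sum_ia_i+\sum_{i\ge j}s_i\le(J+2M^2)+4M^2k_j\le0.07\,nk_j.$$

Here both sums were bounded in groups of $M$ terms, using that $k_i$ halves every $M$ steps.

The required inputs are $u_+=h/|S|$ on $S$ and $u_-=-h/(n-|S|)$ elsewhere. Both have modulus below $k_j/2$. On the other hand, $|s_i|\ge k_j/2$ for all $i$. This is clear for $i\le j$. It follows from $k_i\ge k_j/2$ for $j<i\le j+M$, and from $s_i\ge M\ge k_j$ for larger $i$.

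For $i\ge j$, give the edges from $w_i$ to $A$ the flow $1+(s_i-u_+)/a_i\in[1,T+1]$. For $i<j$, give the edges from $B$ to $w_i$ the flow $1$, and the edges from $w_i$ to $B$ the flow $t+(s_i-u_-)/b_i\in[\theta_i,t]$. Every $w_i$ then has its required input.

The remaining errors sum to zero on $A$ and on $B$, and each is $O(JT)=o(n)$. By (3) with $c=2$, they are cancelled by tournament flows in $[1,t]$.

Finally, scale all flows by some $\varepsilon>0$ for which $\varepsilon u_\pm$ lie in the range of $g$. This solves (2) for the relation $\gamma$ that equals $\varepsilon$ for $\zeta<0$, the interval $[\varepsilon,\varepsilon t]$ at $\zeta=0$, and $\varepsilon t$ for $\zeta>0$. The $J=\Theta(\sqrt n\log n)$ choices of $j$ give different partitions. ∎

**Corollary 3.** *With the controllers of Theorem 4, which include all static MEIP controllers, $\Omega(\sqrt n/\log n)$ graphs are needed to realize all lists with two parts. In particular, for large $n$ no graph is $2$-universal with these controllers.*

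*Proof.* There are $\lfloor n/2\rfloor$ such lists, and each graph realizes $O(\sqrt n\log n)$ of them. ∎

We close with a small instance of Corollary 1.

**Example 1.** Let $C=\{1,\dots,7\}$ carry a regular tournament, and add three nodes. The node $w_1$ has edges from $1,2,3$ and an edge to $4$. The node $w_2$ has edges from $4,5,6,7$ and an edge to $1$. The node $w_3$ has edges from $1,4,5,6,7$ and an edge to $2$.

With unit incoming flows, the return flows are $\rho=(3,4,5)$. The surpluses on $C$ are $(2,4,-1,1,-2,-2,-2)$, and (3) with $c=2$ cancels them by flows in $(1,3)$. This one graph on ten nodes therefore realizes $(10)$, $(9,1)$, $(8,2)$, $(8,1,1)$, $(7,3)$, $(7,2,1)$ and $(7,1,1,1)$.

## IV. Conclusions

For large homogeneous networks satisfying Assumption 1, cluster sizes can be assigned through the common controller alone, on a fixed graph with $\Theta(n^{3/2})$ edges. Serving all lists with up to $\sqrt n/2$ clusters costs asymptotically no more edges than serving those with two. Controllers that are multivalued at nonzero tensions are essential for this. The constant in Theorem 2 is large and was not optimized, and we do not know whether $\pi/(3\sqrt3)$ remains the leading constant when every list is required.
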